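# On Kolmogorov asymptotics of error estimators in linear discriminant analysis with unknown covariance and unbounded class separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zollanvari and Genton (2013) found the limiting first moments of the true error of linear discriminant analysis and of its plug-in, resubstitution and smoothed resubstitution estimators. They assumed two Gaussian classes with a known common covariance matrix and a convergent Mahalanobis distance $\delta$. We allow the covariance matrix to be estimated and $\delta$ to be arbitrarily large, and we replace the limits by finite sample bounds on the relative error. Suppose that the class sizes are comparable, that the dimension $p\ge4$ is at most a fixed proper fraction of the sample size $n$, and that $\delta^2+p/n$ is bounded away from zero. We express the four first moments as scale mixtures of normal tails with relative error $O(1/n)$, and by formulas free of integrals with relative error $O(1/p)$. Both bounds are uniform in $\delta$ and in the smoothing parameter. When $p/n$ has a limit in $(0,1)$ and the smoothing is bounded, the usual Kolmogorov-type formulas are correct in ratio if and only if $\delta^4/n\to0$. For the same range of $p/n$ and equal class sizes, we give a smoothing parameter that is asymptotically unbiased in ratio when $\delta^4/n\to0$. When $\delta^2/n\to\infty$, we show that the unbiased parameter diverges, and we find its rate.

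*AMS (2000) subject classification.* Primary 62H30; Secondary 62E20, 60F10.

*Keywords and phrases.* Double asymptotics, error estimation, plug-in error, relative error, resubstitution, smoothed resubstitution, unknown covariance.

## 1 Introduction

*1.1. Error rates of LDA.* The error rate of linear discriminant analysis (LDA) must usually be estimated from the training sample. A basic way to judge an estimator is to compare its expectation with that of the true error. When the dimension is comparable to the sample size, the comparison is made under the Kolmogorov conditions of Deev (1970) and Raudys (1972), in which the two grow proportionally. Raudys and Young (2004) survey this literature.

For a known covariance matrix, the expectations of interest are probabilities that a combination of two independent non-central chi-square variables is negative (Moran, 1975). The fundamental theorem of Zollanvari and Genton (2013) says that such a combination is asymptotically normal when its mean and variance converge. From it they derived four limiting first moments and an optimal smoothing parameter. Second moments of resubstitution and leave-one-out are given by Zollanvari, Braga-Neto and Dougherty (2011).

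*1.2. Why relative error?* The convergence required by that theorem keeps the Mahalanobis distance $\delta$ bounded. If each added variable carries a fixed amount of information, however, $\delta^2$ grows like the dimension. All four error rates then tend to zero, and only their ratios can distinguish them.

The most accurate results that we know for the true error control differences. They include the error bounds of Fujikoshi (2000), the higher order bias corrections of Tonda, Nakagawa and Wakaki (2017), and the expansions with remainder $O(n^{-2})$ of Yamada, Sakurai and Fujikoshi (2017). The same holds for the work on regularized LDA by Zollanvari and Dougherty (2015), Dobriban and Wager (2018), Wang and Jiang (2018) and Zhang et al. (2025). A remainder of order $n^{-2}$ exceeds the error rate as soon as $\delta^2$ is a large multiple of $\log n$.

Relative errors are the subject of saddlepoint theory (Lugannani and Rice, 1980; Jensen, 1995). Butler and Paolella (2008) treat ratios of Gaussian quadratic forms in a fixed dimension, and Niu et al. (2024) give a finite sample bound for sums. We borrow exponential tilting from this theory and claim no novelty for that step.

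*1.3. Why an unknown covariance matrix?* This is the case met in practice, and Zollanvari and Genton (2013) left it open. The discriminant is then no longer a quadratic form in Gaussian variables. Stochastic representations of it go back to Bowker (1961), and a recent one is due to Bodnar et al. (2017). Starting from the same Wishart identities, we show that all four expectations are exact mixtures of two-term chi-square probabilities. For large $\delta$ these mixtures are governed by the tails of the mixing variables. A central limit theorem for the components is therefore insufficient, and an estimate that holds throughout those tails is needed.

*1.4. What is proved here?* Theorem 3.1 gives the four expectations for an estimated covariance matrix with relative error $O(1/n)$. It requires comparable class sizes, $4\le p\le(1-\eta)n$ for a fixed $\eta>0$, and a positive lower bound on $\delta^2+p/n$. It places no upper bound on $\delta$ or on the smoothing parameter. Theorem 3.2 is the corresponding strengthening for a known covariance matrix. To our knowledge, these are the first approximations of these quantities whose relative error vanishes uniformly in $\delta$.

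For $p/n\to y\in(0,1)$, we then determine when the Kolmogorov-type formulas fail and by what factor, and when the plug-in and resubstitution estimators cease to be equivalent. For equal class sizes we also study the smoothing needed to remove the bias. Throughout, the classes are Gaussian and the classification threshold is zero.

*1.5. Organization of the paper.* Section 2 defines the error rates. Section 3 proves the fundamental theorem and applies it to the estimators. Section 4 recovers earlier results. Section 5 derives finite sample formulas free of integrals and discusses the results, and Section 6 concludes.

## 2 LDA, the true error and three estimators

*2.1. LDA and the true error.* We observe independent samples of sizes $n_0$ and $n_1$ from $\Pi_i=N(\mu_i,\Sigma)$, $i=0,1$, in $\mathbb R^p$, with $\Sigma$ positive definite. The sample from $\Pi_0$ is $X_1,\dots,X_{n_0}$. Put
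$$
n=n_0+n_1,\quad N=n-2,\quad h=\frac1{n_0}+\frac1{n_1},\quad J_i=\frac p{n_i},\quad J=J_0+J_1,
$$
$$
\delta^2=(\mu_0-\mu_1)^T\Sigma^{-1}(\mu_0-\mu_1),\qquad T=\delta^2+J .
$$
These are finite sample quantities, not limits.

Let $d=\bar X_0-\bar X_1$ be the difference of the sample means, and let $\hat\Sigma$ be the pooled covariance matrix with divisor $N$. LDA assigns $X$ to $\Pi_0$ when
$$
W(X)=\Big(X-\frac{\bar X_0+\bar X_1}2\Big)^T\hat\Sigma^{-1}d
$$
is positive. We write $\hat\delta^2=d^T\hat\Sigma^{-1}d$. In the *known covariance case*, $\Sigma$ replaces $\hat\Sigma$ in both definitions.

The true error on $\Pi_0$ has expectation $\mathrm E(\epsilon^0)=P\{W(X)\le0\}$, where $X\sim\Pi_0$ is independent of the samples. Formulas for $\Pi_1$ follow by exchanging $n_0$ and $n_1$. The overall error $\epsilon$ weights the two classes by their prior probabilities, and the overall estimators weight them by $n_i/n$. A relative error bound for both classes thus holds for the overall rates too.

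*2.2. The estimators.* The plug-in, resubstitution and smoothed resubstitution estimators are
$$
\hat\epsilon_p=\Phi\Big(-\frac{\hat\delta}2\Big),\qquad
\hat\epsilon_r^0=\frac1{n_0}\sum_{i=1}^{n_0}I\{W(X_i)\le0\},\qquad
\hat\epsilon_{sr}^0=\frac1{n_0}\sum_{i=1}^{n_0}\Phi\Big\{-\frac{W(X_i)}{b\hat\delta}\Big\}.
$$
The last is due to Snapinn and Knoke (1985), and we identify its case $b=0$ with resubstitution. We write $\hat\epsilon^0$ for any of the three and attach to it a pair $(b,q)$:

- for smoothed resubstitution, $b\ge0$ is the smoothing parameter and $q=\sqrt{1-1/n_0}$;
- for the plug-in estimator, $(b,q)=(1,0)$.

*2.3. Normal tails.* Let $M(x)=\Phi(-x)/\phi(x)$ be Mills' ratio. It is decreasing and of order $1/(1+x)$ for $x\ge0$. The functions $x(\log M)'(x)$ and $x^2(\log M)''(x)$ are bounded on every half-line $[-C,\infty)$. Since $1/M(x)\le1+|x|$, we also have
$$
\big|\log\Phi\{-x(1+e)\}-\log\Phi(-x)\big|\le C|e|(1+x^2),\qquad x\in\mathbb R,\ |e|\le\tfrac12. \tag{2.1}
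$$

## 3 New results

*3.1. The fundamental theorem for an unknown covariance matrix.* Fix $\eta\in(0,1)$ and assume
$$
\min(n_0,n_1)\ge\eta n,\qquad 4\le p\le(1-\eta)n,\qquad T\ge\eta . \tag{3.1}
$$
Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $\eta$, and $n$ exceeds a bound depending only on $\eta$. Define
$$
a=\sqrt{\frac{n_1}{n_0(n+1)}},\qquad g=\frac{n_0-n_1}{2\sqrt{(n+1)n_0n_1}},\qquad \kappa=\frac{\delta^2+J_1-J_0}{2\sqrt{(1+1/n)T}}, \tag{3.2}
$$
$$
x(B)=\kappa\sqrt{\frac{B}{1+g^2B+a^2(1-B)}},\qquad 0<B\le1. \tag{3.3}
$$
The mixing variables are
$$
B\sim\mathrm{Beta}\Big(\frac{n-p}2,\frac{p-1}2\Big),\qquad S=B'Y^2,
$$
where
$$
B'\sim\mathrm{Beta}\Big(\frac{n-p-1}2,\frac{p-1}2\Big),\qquad Y=\Big|qe_1+\frac{b}{\sqrt N}\zeta'\Big|.
$$
Here $\zeta'\sim N(0,I_N)$ is independent of $B'$, and $e_j$ denotes the $j$th coordinate vector.

**Theorem 3.1.** *Suppose that the covariance matrix is estimated and that (3.1) holds. Then, uniformly in $\delta$ and $b$,*
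$$
\mathrm E(\epsilon^0)=\{1+O(1/n)\}\;\mathrm E\,\Phi\{-x(B)\}, \tag{3.4}
$$
$$
\mathrm E(\hat\epsilon^0)=\{1+O(1/n)\}\;\mathrm E\,\Phi\Big(-\sqrt{\frac{T}{4S+h}}\Big). \tag{3.5}
$$

The proof uses two lemmas. Put $m=\delta/\sqrt h$ and $R^2=p+m^2=T/h$. Let $\zeta\sim N(0,I_p)$ and $V\sim N(me_1,I_p)$ be independent. For arbitrary real numbers $a,g$ and fixed $B\in(0,1]$, set
$$
Q=\big\{\zeta+am(\sqrt B\,e_1+\sqrt{1-B}\,e_2)+g\sqrt B\,V\big\}^TV,\qquad \Psi(a,g,B)=P(Q\le0).
$$
If $p=1$, only $B=1$ is considered.

**Lemma 3.1.** *Let $n_0,n_1\ge2$, and let $a,g$ be given by (3.2). If the covariance matrix is estimated and $2\le p\le N$, then*
$$
\mathrm E(\epsilon^0)=\mathrm E\,\Psi(a,g,B),\qquad \mathrm E(\hat\epsilon^0)=\mathrm E\,\Psi\big(0,\sqrt{h/(4S)},1\big).
$$
*In the known covariance case these identities hold for every $p$, with $B=1$ and $S=b^2+q^2$.*

*Proof.* By affine invariance, take $\Sigma=I$ and $\mu_0-\mu_1=\delta e_1$, so that $d=\sqrt hV$. The vector $V$, the grand mean $\bar X$ and the Wishart matrix $A=N\hat\Sigma$ are independent. We use two facts about $A$ (Muirhead, 1982, Theorems 3.2.10 and 3.2.12).

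- If $A$ is partitioned after its first row and column, then $A_{22}$ is Wishart and $A_{21}\mid A_{22}\sim N(0,A_{22})$.
- If $z\ne0$ is independent of $A$, then $|z|^2/(z^TA^{-1}z)$ is $\chi^2_{N-p+1}$ and independent of $z$.

*The true error.* For a new observation $X\sim\Pi_0$,
$$
X-\frac{\bar X_0+\bar X_1}2=X-\bar X+\frac{n_0-n_1}{2n}\,d=\sqrt{1+1/n}\,(\zeta+ame_1+gV),
$$
where $\zeta\sim N(0,I_p)$ is independent of $(V,A)$.

Condition on $V$ and use an orthonormal basis starting with $V/|V|$. In this basis $A^{-1}V$ is a positive multiple of $(1,-A_{22}^{-1}A_{21})$. The vector $A_{22}^{-1}A_{21}$ is spherically symmetric. By the two facts, its squared length is distributed as $\chi^2_{p-1}/\chi^2_{n-p}$, with independent numerator and denominator. Hence
$$
w:=\frac{A^{-1}V}{|A^{-1}V|}=\sqrt B\,\frac V{|V|}+\sqrt{1-B}\;\xi ,
$$
where $B$ has the stated beta law and is independent of $V$. Given $(B,V)$, the vector $\xi$ is uniform on the unit sphere of $V^\perp$.

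The sign of $W(X)$ is therefore that of
$$
|V|\zeta^Tw+am\big(\sqrt B\,V_1+\sqrt{1-B}\,|V|\xi_1\big)+g\sqrt B\,|V|^2 .
$$
Given $(V,B,\xi)$, the first term is $N(0,|V|^2)$, as is $\zeta^TV$. Given $(V_1,|V|)$, the variable $|V|\xi_1$ is distributed as $(|V|^2-V_1^2)^{1/2}$ times one coordinate of a uniform unit vector in $\mathbb R^{p-1}$. This is also the conditional law of $V_2$. So, given $B$, the last display has the law of $Q$.

*The estimators.* First let $q=\sqrt{1-1/n_0}$. An orthogonal transformation of the residuals gives $A=F^TF$, where $F$ is an $N\times p$ standard normal matrix, independent of $d$, with first row $(X_1-\bar X_0)^T/q$. The vector $FA^{-1}d$ has length $\hat\delta/\sqrt N$. Rotating $F$ from the left preserves its law and fixes $A$, so the direction $U$ of this vector is uniform and independent of $(A,d)$. Consequently $W(X_1)/\hat\delta=\hat\delta/2+q\sqrt N\,U_1$. With an independent $Z\sim N(0,1)$, symmetry gives
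$$
\mathrm E(\hat\epsilon^0)=P\big(bZ+q\sqrt N\,U_1\ge\hat\delta/2\big). \tag{3.6}
$$
This identity is immediate for the plug-in estimator.

Next, $\hat\delta^2=N|d|^2/G$, where $G\sim\chi^2_{n-p-1}$ is independent of $d$. Let $\gamma\sim N(0,I_N)$ be independent of $(B',\zeta')$. The triple $(G,U_1,Z)$ has the law of
$$
\big(B'|\gamma|^2,\ \gamma_1/|\gamma|,\ \gamma^T\zeta'/|\gamma|\big).
$$
Thus
$$
\sqrt G\Big(\frac{bZ}{\sqrt N}+qU_1\Big)\overset D=\sqrt{B'}\,\gamma^T\Big(\frac{b\zeta'}{\sqrt N}+qe_1\Big)\overset D=Z\sqrt S .
$$
So (3.6) equals $\mathrm E\,\Phi\{-|V|\sqrt{h/(4S)}\}$, which is the second identity.

*Known covariance.* Here $w=V/|V|$, $\hat\delta=|d|$ and $W(X_1)/\hat\delta=\hat\delta/2+qZ'$, with $Z'\sim N(0,1)$ independent of $d$. Both identities follow. ∎

**Lemma 3.2.** *Fix $K\ge1$ and suppose that $a^2,g^2\le Kh$, $J\le K$ and $T\ge1/K$. Let $x(B)$ be given by (3.3) with $\kappa=(am^2+gR^2)/R$. For all sufficiently small $h$,*
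$$
\Psi(a,g,B)=\Phi\{-x(B)\}\exp\big[O\{h+h^2\kappa^2B(1-B)\}\big]. \tag{3.7}
$$
*The constants and the bound on $h$ depend only on $K$.*

*Proof.* Note that $p\le K/h$ and $R^{-2}\le Kh$. Put
$$
D(t)=1+2g\sqrt B\,t-t^2,\qquad a_1=am^2/R^2,\qquad t_0=\sqrt B\,(a_1+g)=\kappa\sqrt B/R .
$$
Integrating first over $\zeta$ and then over $V$ gives
$$
L(t):=\log\mathrm E\,e^{-tQ}=-\frac p2\log D(t)+\frac{m^2}2\Big\{\frac{1-2a\sqrt B\,t+a^2t^2}{D(t)}-1\Big\}.
$$

The coefficients of $p$ and $m^2$ are analytic in $(t,a,g)$ near the origin, uniformly in $B$. They are unchanged when all three variables change sign, and their second $t$-derivatives equal one at the origin. Hence, on $\mathcal I=[-4\sqrt{Kh},4\sqrt{Kh}]$,
$$
L''(t)=R^2\{1+O(h)\},\qquad L'''(t)=O(R^2\sqrt h). \tag{3.8}
$$
Also $L^{(4)}(t)=O(R^2)$ for complex $|t|\le1/2$.

Since $L'(0)=-R^2t_0$ and $|t_0|\le2\sqrt{Kh}$, the minimizer of $L$ is $\hat t=t_0\{1+O(h)\}$. Define
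$$
\sigma^2=L''(\hat t),\qquad u=\hat t\sigma,\qquad r=\mathrm{sgn}(\hat t)\sqrt{-2L(\hat t)} .
$$
By (3.8), both $u$ and $r$ equal $Rt_0\{1+O(h)\}$.

*Step 1: $\Psi=\Phi(-r)\{1+O(h)\}$.* Suppose that $\hat t>0$. Laplace inversion gives
$$
\Psi=\frac{e^{-r^2/2}}{2\pi}\int_{-\infty}^\infty\frac{\chi(s)}{u+is}\,ds,\qquad \chi(s)=e^{L(\hat t+is/\sigma)-L(\hat t)} . \tag{3.9}
$$
For $|s|\le c_0R$, Taylor's formula yields
$$
\log\chi(s)=-s^2/2+O(\sqrt h\,|s|^3/R+s^4/R^2).
$$
If $c_0$ is small, the remainder has modulus at most $s^2/4$. Therefore
$$
|\chi(s)-e^{-s^2/2}|\le Ch(|s|^3+s^4)e^{-s^2/4},\qquad |s|\le c_0R .
$$

For larger $|s|$, diagonalize $Q$ as a sum $\lambda_+\chi^2_p(\nu_+)+\lambda_-\chi^2_p(\nu_-)$ of independent terms, with
$$
2\lambda_\pm=g\sqrt B\pm\sqrt{1+g^2B},\qquad \nu_\pm=m^2\,\frac{a^2+4a\sqrt B\lambda_\pm+4\lambda_\pm^2}{1+4\lambda_\pm^2}.
$$
Tilting by $e^{-\hat tQ}$ divides $\lambda_\pm$ and $\nu_\pm$ by $1+2\lambda_\pm\hat t$. The tilted weights are thus $\pm\frac12+O(\sqrt h)$, and the tilted non-centralities are $\frac12m^2\{1+O(\sqrt h)\}$. The characteristic function of $\lambda\chi_p^2(\nu)$ at $v$ has modulus
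$$
(1+4\lambda^2v^2)^{-p/4}\exp\{-2\nu\lambda^2v^2/(1+4\lambda^2v^2)\}.
$$
It follows that
$$
|\chi(s)|\le\Big(1+\frac{s^2}{2R^2}\Big)^{-p/2}e^{-cm^2}\le Ce^{-c'R^2}\frac R{|s|},\qquad |s|>c_0R .
$$

We have $|u+is|\ge\max(u,|s|)$ and $h/(1+u)\ge cR^{-3}$. Replacing $\chi(s)$ by $e^{-s^2/2}$ therefore changes the integral in (3.9) by $O\{h/(1+u)\}$. After this replacement the right side of (3.9) equals $\phi(r)M(u)$. Since $M(u)=M(r)\{1+O(h)\}$, the claim follows.

If $\hat t<0$, the same argument for $-Q$ gives $1-\Psi=\Phi(r)\{1+O(h)\}$. This suffices because $\Phi(-r)\ge1/2$. The case $\hat t=0$ follows by continuity in $g$, and in that case (3.7) is already proved.

*Step 2: evaluation of $r$ when $t_0\ne0$.* Consider
$$
\Lambda(t)=R^2\,\frac{(1+a_1^2)t^2-2t_0t}{2D(t)} .
$$
On $\mathcal I$ we have $(1-D)^2=O(ht^2)$, so
$$
L-\Lambda=\frac p2\Big(-\log D-\frac{1-D}D\Big)+\frac{a^2m^2p\,t^2}{2R^2D}=O(t^2).
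$$
As for $L$, we have $\Lambda'(0)=-R^2t_0$ and $\Lambda''=R^2\{1+O(h)\}$ on $\mathcal I$. Thus $\Lambda$ is minimized on $\mathcal I$ at a point $t_0\{1+O(h)\}$. Its minimum is $-R^2z/2$ with $z=t_0^2\{1+O(h)\}$. The minima of $L$ and $\Lambda$ differ by $O(t_0^2)$, whence
$$
r^2=R^2z\{1+O(R^{-2})\}.
$$

The quadratic $(1+a_1^2)t^2-2t_0t+zD(t)$ has a double root at the minimizer of $\Lambda$. Its discriminant vanishes:
$$
(t_0-zg\sqrt B)^2=z(1+a_1^2-z).
$$
Using $2t_0g\sqrt B=t_0^2+g^2B-a_1^2B$, we can rewrite this as
$$
\frac{t_0^2}z=1+g^2B+\frac{a_1^2(1-B)}{1-z}.
$$
Here $z=O(h)$ and $a^2-a_1^2=O(hp/R^2)=O(R^{-2})$. Consequently
$$
r=x(B)\big[1+O\{R^{-2}+h^2(1-B)\}\big].
$$
Since $x(B)^2\le\kappa^2B$ and $\kappa^2=O(hR^2)$, inequality (2.1) and Step 1 give (3.7). ∎

*Proof of Theorem 3.1.* Under (3.1), $h$ is of order $1/n$, and Lemma 3.2 applies to the $a,g$ of (3.2). As $a+g=\sqrt h/(2\sqrt{1+1/n})$, its $\kappa$ is the one in (3.2).

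On the event $\kappa^2B\le20n$, the lemma gives $\Psi(a,g,B)=\Phi\{-x(B)\}\{1+O(1/n)\}$. If $\kappa^2\le20n$, this proves (3.4).

Otherwise $\kappa>0$, because $\kappa\ge-\sqrt J/2$ always. On the event $\kappa^2B>20n$, both $\Psi$ and $\Phi\{-x(B)\}$ are then at most $e^{-\kappa^2B/4}$, by (3.7). Put $P_1=P(\kappa^2B\le n)$. The factor $(1-B)^{(p-3)/2}$ of the beta density is decreasing, so a change of scale gives
$$
P(\kappa^2B\le jn)\le j^{n/2}P_1,\qquad j\ge1.
$$
Hence
$$
\mathrm E\big(e^{-\kappa^2B/4};\ \kappa^2B>20n\big)\le P_1\sum_{j\ge20}e^{-jn/4}(j+1)^{n/2}\le e^{-2n}P_1 .
$$
On the other hand, $\mathrm E\,\Phi\{-x(B)\}\ge\Phi(-\sqrt n)P_1\ge e^{-n}P_1$. The event $\kappa^2B>20n$ thus makes a relative contribution $O(e^{-n})$, and Lemma 3.1 yields (3.4).

We turn to (3.5). The variable $B'$ has mean at least $\eta/2$ and variance $O(1/n)$. The variable $Y^2/(b^2+q^2)$ has mean one and variance at most $2/N$, and $b^2+q^2\ge1/2$. By Chebyshev's inequality there is $s_0>0$, depending only on $\eta$, with $P(S<s_0)=O(1/n)$. For every positive increasing function $\varphi$,
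$$
\mathrm E\{\varphi(S);\,S<s_0\}\le\frac{P(S<s_0)}{P(S\ge s_0)}\,\mathrm E\{\varphi(S);\,S\ge s_0\}. \tag{3.10}
$$
Both $\Psi(0,\sqrt{h/(4S)},1)$ and $\Phi(-\sqrt{T/(4S+h)})$ increase with $S$, so we may restrict to $S\ge s_0$. There Lemma 3.2 applies with $a=0$, $g^2=h/(4S)$ and $B=1$. Its error is $O(h)$, and
$$
x(1)^2=\frac{R^2g^2}{1+g^2}=\frac T{4S+h}.
$$
This proves (3.5). ∎

When $\kappa^2>20n$, the proof also shows that $\mathrm E(\epsilon^0)=P_1e^{O(n)}$. Integrating the beta density, we get
$$
\log\mathrm E(\epsilon^0)=-\frac{n-p}2\log\frac{\kappa^2}n+O(n),\qquad \kappa^2>20n. \tag{3.11}
$$

*3.2. The known covariance case.* No mixing is needed here, and the class sizes need not be comparable.

**Theorem 3.2.** *Suppose that the covariance matrix is known, $J\le1/\eta$ and $T\ge\eta$. For $h$ below a bound depending only on $\eta$, and uniformly in $\delta$ and $b$,*
$$
\mathrm E(\epsilon^0)=\Phi\Big\{-\frac{\delta^2+J_1-J_0}{\sqrt{(4+h)T}}\Big\}\{1+O(h)\},
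$$
$$
\mathrm E(\hat\epsilon^0)=\Phi\Big\{-\sqrt{\frac T{4(b^2+q^2)+h}}\Big\}\{1+O(h)\}.
$$

*Proof.* Apply Lemmas 3.1 and 3.2 with $B=1$. For the first formula, note that the $g$ of (3.2) satisfies $(1+1/n)(1+g^2)=1+h/4$. ∎

*3.3. Double asymptotics with a growing distance.* For the rest of Section 3, the covariance matrix is estimated. We consider sequences of problems with
$$
n\to\infty,\qquad \min(n_0,n_1)\ge\eta n,\qquad y_n=p/n\to y\in(0,1), \tag{3.12}
$$
and with $\delta$ varying arbitrarily. Then (3.1) eventually holds, possibly with a smaller $\eta$.

If the mixing variables are replaced by their typical values, Theorem 3.1 suggests the Kolmogorov-type approximation $\Phi(-x)$ with $x$ as in the following table. The constant $\omega$ is used in the next theorem.

| Error rate | $x$ | $\omega$ |
|---|---|---|
| $\epsilon^0$ | $\sqrt{1-y_n}\,(\delta^2+J_1-J_0)/(2\sqrt T)$ | $0$ |
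| $\hat\epsilon_r^0$ | $\frac12\sqrt{T/(1-y_n)}$ | $0$ |
| $\hat\epsilon_p$ | $\frac12\sqrt{T/(1-y_n)}$ | $1$ |
| $\hat\epsilon_{sr}^0$ | $\frac12\sqrt{T/\{(1-y_n)(1+b^2)\}}$ | $\lim\{1-(1+b^2)^{-2}\}$ |

**Theorem 3.3.** *Assume (3.12), and for smoothed resubstitution assume that $b$ converges in $[0,\infty]$. Let $\mathcal E$ be the expectation of any error rate in the table. If $x^4/n\to\tau\in[0,\infty]$, then*
$$
\frac{\mathcal E}{\Phi(-x)}\longrightarrow\exp\Big\{\frac\tau4\Big(\frac y{1-y}+\omega\Big)\Big\}.
$$
*In particular, for bounded $b$ the ratio tends to one if and only if $\delta^4/n\to0$.*

*Proof.* By Theorem 3.1, $\mathcal E=\{1+o(1)\}\,\mathrm E\,\Phi(-xe^{\Delta/2})$. For the true error and for the estimators, respectively,
$$
e^{\Delta}=\frac{B}{(1-y_n)(1+1/n)\{1+g^2B+a^2(1-B)\}},\qquad e^{-\Delta}=\frac{S+h/4}{(1-y_n)s}.
$$
Here $s=1$ for the plug-in estimator and $s=1+b^2$ otherwise.

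The variables $B$ and $B'$ are asymptotically normal, with mean $1-y_n+O(1/n)$ and variance $\{2y(1-y)+o(1)\}/n$. Since
$$
Y^2=q^2+2qb\zeta_1'/\sqrt N+b^2|\zeta'|^2/N,
$$
we also have $\sqrt n\,(Y^2/s-1)\xrightarrow{D}N(0,2\omega)$. The delta method gives
$$
\sqrt n\,\Delta\xrightarrow{D}N\Big(0,\ \frac{2y}{1-y}+2\omega\Big).
$$

For each $t>0$, the expectation $\mathrm E\,e^{-t\sqrt n\Delta}$ is eventually bounded. Indeed, Stirling's formula for the beta moments bounds $\mathrm E\{B/(1-y_n)\}^{-t\sqrt n}$ and $\mathrm E\{B'/(1-y_n)\}^{t\sqrt n}$. The non-central chi-square moment generating function bounds
$$
\mathrm E(Y^2/s)^{t\sqrt n}\le\mathrm E\exp\{t\sqrt n(Y^2/s-1)\}.
$$
On the event $\Delta<0$, the remaining terms change $e^{-\Delta}$ by a factor $1+O(1/n)$.

Let $\rho_n=\Phi(-xe^{\Delta/2})/\Phi(-x)$, and recall that $x\ge-C$. Suppose that $\tau<\infty$. Then $x^2=O(\sqrt n)$ and
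$$
\log\rho_n=-\frac{x^2}2(e^\Delta-1)+\log\frac{M(xe^{\Delta/2})}{M(x)}=-\frac{x^2\Delta}2+o_P(1).
$$
Moreover $\rho_n\le2$ when $\Delta\ge0$, and $\log\rho_n\le C(1+x^2)|\Delta|$ when $\Delta<0$. So $\rho_n$ is eventually bounded in $L^2$. Its expectation converges to the mean of its lognormal limit, which is the stated value.

Suppose that $\tau=\infty$. The event $\Delta\le-n^{-1/2}$ has probability bounded away from zero. Since $M$ decreases, $\rho_n\ge\exp(cx^2/\sqrt n)$ on this event, and $\mathrm E\rho_n\to\infty$.

The last assertion follows by passing to subsequences. ∎

*3.4. The plug-in estimator.* For a known covariance matrix and convergent $\delta$, Zollanvari and Genton (2013) showed that the plug-in and resubstitution estimators have the same limiting expectation. With an estimated covariance matrix, the equivalence has the following exact range.

**Theorem 3.4.** *Under (3.12), if $\delta^4/n\to\tau'\in[0,\infty]$, then*
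$$
\frac{\mathrm E(\hat\epsilon_p)}{\mathrm E(\hat\epsilon_r)}\longrightarrow\exp\Big\{\frac{\tau'}{64(1-y)^2}\Big\}.
$$

*Proof.* For finite $\tau'$, apply Theorem 3.3 to both classes with $\tau=\tau'/\{16(1-y)^2\}$.

Let $\tau'=\infty$. In (3.5), resubstitution has $S=q^2B'$ with $q^2=1-1/n_0$, and by (3.10) we may restrict its expectation to $B'\ge s_0$. The plug-in estimator has $S=B'Y^2$ with $Y^2\sim\chi^2_N/N$. The event $Y^2\ge1+n^{-1/2}$ is independent of $B'$ and has probability bounded away from zero. On this event, for $B'\ge s_0$,
$$
\frac T{4q^2B'+h}-\frac T{4B'Y^2+h}\ge\frac{cT}{\sqrt n}.
$$
As $M$ decreases, $\mathrm E(\hat\epsilon_p)/\mathrm E(\hat\epsilon_r^0)\ge c'\exp\{cT/(2\sqrt n)\}\to\infty$. The same holds for the other class. ∎

*3.5. The smoothed resubstitution estimator.* Let $n_0=n_1$ and $\delta>0$. Equating the first and last values of $x$ in the table gives the smoothing parameter
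$$
b_*=\Big\{\frac{(1+J/\delta^2)^2}{(1-p/n)^2}-1\Big\}^{1/2}. \tag{3.13}
$$

**Theorem 3.5.** *Assume (3.12), $n_0=n_1$ and $\delta>0$.*

*(i) If $\delta^4/n\to\tau'<\infty$ and $b=b_*$, then*
$$
\frac{\mathrm E(\hat\epsilon_{sr})}{\mathrm E(\epsilon)}\longrightarrow\exp\Big[\frac{\tau'(1-y)^2\{1-(1-y)^4\}}{64}\Big].
$$

*(ii) If $\delta^2/n\to\infty$, then for all large $n$ there is a $b$ with $\mathrm E(\hat\epsilon_{sr})=\mathrm E(\epsilon)$. Every such choice satisfies*
$$
b\sim\frac{\sqrt n\,\delta}{(n-p)\log(\delta^2/n)}. \tag{3.14}
$$

*Proof.* (i) The two error rates have the same $x$, and $x^4/n\to\tau'(1-y)^2/16$. If $\tau'>0$, then $1+b_*^2\to(1-y)^{-2}$ and Theorem 3.3 gives the result. If $\tau'=0$, apply that theorem along subsequences on which $b_*$ converges in $[0,\infty]$.

(ii) Fix $t>0$, and let $b$ be the right side of (3.14) divided by $t$. Then $b\to\infty$, and
$$
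\Gamma:=\frac{\sqrt{NT}}{2b}\sim\frac{t(n-p)}2\log\frac{\delta^2}n,\qquad \frac\Gamma n\to\infty .
$$
We claim that $\log\mathrm E(\hat\epsilon_{sr})\sim-\Gamma$. Fix $s\in(0,1)$; the constants below may depend on $s$.

For an upper bound, put $\Theta=|\zeta'|+2\sqrt N/b$. Then $4S+h\le4b^2\Theta^2/N$. The integrand in (3.5) is therefore at most
$$
\exp\{-\Gamma^2/(2\Theta^2)\}\le\exp(-s\Gamma+s^2\Theta^2/2),
$$
and the right side has expectation $\exp\{-s\Gamma+O(n)\}$.

For a lower bound, consider the event $\{B'\ge s,\ \zeta_1'\ge\sqrt\Gamma\}$. It has probability $\exp\{-\Gamma/2+o(\Gamma)\}$, and on it $T/(4S+h)\le\Gamma/s$. Thus
$$
\log\mathrm E(\hat\epsilon_{sr})\ge-(1+1/s)\Gamma/2+o(\Gamma).
$$
Letting $s\uparrow1$ proves the claim.

Since $\kappa^2\sim\delta^2/4$, equation (3.11) now gives $\log\mathrm E(\hat\epsilon_{sr})/\log\mathrm E(\epsilon)\to t$. The bias is therefore eventually negative if $t>1$ and eventually positive if $t<1$.

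Finally, (3.6) shows that $\mathrm E(\hat\epsilon_{sr})=\frac12P(|bZ+q\sqrt NU_1|\ge\hat\delta/2)$, which is continuous in $b$. The density of $U_1$ is symmetric and unimodal. The mass that such a density gives to an interval of fixed length cannot increase as its centre moves away from zero. Conditioning on $(Z,\hat\delta)$, we see that the expectation is nondecreasing in $b$. Existence and (3.14) follow by taking $t$ close to one on either side. ∎

## 4 Several known results as special cases

*4.1. Known covariance.* Let $n_0,n_1\to\infty$, and let $J_0,J_1,\delta$ converge to finite limits, denoted by the same letters, with $\delta^2+J>0$. Theorem 3.2 gives
$$
\mathrm E(\epsilon^0)\to\Phi\Big(-\frac{\delta^2+J_1-J_0}{2\sqrt{\delta^2+J}}\Big),\qquad
\mathrm E(\hat\epsilon_{sr})\to\Phi\Big(-\frac12\sqrt{\frac{\delta^2+J}{1+b^2}}\Big).
$$
Both $\mathrm E(\hat\epsilon_p)$ and $\mathrm E(\hat\epsilon_r)$ tend to the second limit with $b=0$. These are the first moments in Theorems 3.2, 3.4, 4.1 and 4.2 of Zollanvari and Genton (2013).

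*4.2. Optimal smoothing with known covariance.* For $n_0=n_1$, those authors proposed $b_{\rm opt}^2=(1+J/\delta^2)^2-1$. We can determine its range of validity and correct it outside that range.

**Corollary 4.1.** *Under the assumptions of Theorem 3.2, let $n_0=n_1\to\infty$ and $\delta>0$. With $b=b_{\rm opt}$, the ratio $\mathrm E(\hat\epsilon_{sr})/\mathrm E(\epsilon)$ tends to one if and only if $\delta^2/n\to0$. With*
$$
b^2=(1+h/4)\,b_{\rm opt}^2+1/n_0,
$$
*the ratio is $1+O(1/n)$ uniformly in $\delta$.*

*Proof.* Put $s=1+b_{\rm opt}^2=T^2/\delta^4$. In Theorem 3.2, the squared argument of $\Phi$ for the true error is $T/\{(4+h)s\}$. The corrected $b$ gives the same value for $\hat\epsilon_{sr}$. The choice $b_{\rm opt}$ gives $T/(4s-h)$, so the logarithm of the ratio is
$$
-\frac{Th(s+1)}{2s(4s-h)(4+h)}+O(h).
$$
The first term is always $O(Th)$, and it is asymptotic to $-\delta^2/(4n)$ when $\delta\to\infty$. ∎

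*4.3. Unknown covariance.* For convergent $\delta$, Theorem 3.3 applies with $\tau=0$. The first row of the table then gives the formula of Deev (1970) and Raudys (1972). The second row gives the classical approximation for resubstitution; see Raudys and Young (2004).

## 5 Finite sample approximations and discussion

*5.1. Formulas free of integrals.* The mixtures in Theorem 3.1 can be evaluated by Laplace's method without losing uniformity. We use the following version of it.

**Lemma 5.1.** *Let $\Omega\subset\mathbb R^k$, $k\le2$, be open and convex. Let $H$ be smooth and convex on $\Omega$, with a minimizer $\hat z$ at which $H''$ is positive definite, and let $\mathcal A>0$ be smooth. Measure vectors and derivatives in the norm $\|v\|^2=v^TH''(\hat z)v$. Suppose that, for some $p\ge1$:*

*(a) the ball $\|z-\hat z\|\le c\sqrt p$ lies in $\Omega$, and on it $\|D^jH\|\le Cp^{1-j/2}$ for $j=3,4$ and $\|D^j\log\mathcal A\|\le Cp^{-j/2}$ for $j=1,2$;*

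*(b) $\log\{\mathcal A(z)/\mathcal A(\hat z)\}\le C+\{H(z)-H(\hat z)\}/2$ on $\Omega$.*

*Then, with a constant depending only on $c$ and $C$,*
$$
\int_\Omega\mathcal Ae^{-H}=\frac{(2\pi)^{k/2}\mathcal A(\hat z)e^{-H(\hat z)}}{\sqrt{\det H''(\hat z)}}\;e^{O(1/p)}.
$$

*Proof.* Normalize so that $\hat z=0$, $H(0)=0$, $H''(0)=I$ and $\mathcal A(0)=1$. After decreasing $c$, we have $|H(z)-|z|^2/2|\le|z|^2/4$ on the ball. By convexity, $H(z)\ge c\sqrt p\,|z|/4$ outside it. By (b), the exterior contributes $O(e^{-c'p})$.

On the ball, Taylor's formula gives
$$
\mathcal Ae^{-H}=e^{-|z|^2/2}\{1+P(z)\}+O\{p^{-1}(1+|z|^6)e^{-|z|^2/4}\},
$$
where $P$ is an odd polynomial. So the integral is $(2\pi)^{k/2}+O(1/p)$. The region $|z|\le c$ bounds it below by a positive constant, which gives the stated form. ∎

**Theorem 5.1.** *Under the assumptions of Theorem 3.1, let $f$ be the density of $B$, and put*
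$$
\hat B=\frac{2(n-p-2)}{\kappa^2+n-5+\sqrt{(\kappa^2+n-5)^2-4(n-p-2)\kappa^2}} .
$$
*Then, uniformly in $\delta$,*
$$
\mathrm E(\epsilon^0)=2\sqrt\pi\;\Phi\{-x(\hat B)\}\,f(\hat B)\Big\{\frac{n-p-2}{\hat B^2}+\frac{p-3}{(1-\hat B)^2}\Big\}^{-1/2}e^{O(1/p)} .
$$

*Proof.* Apply Lemma 5.1 to (3.4) on $(0,1)$, with
$$
H(B)=\kappa^2B/2-\log f(B),\qquad \mathcal A(B)=e^{\kappa^2B/2}\Phi\{-x(B)\}.
$$
The equation $H'=0$ reads $\kappa^2=(n-p-2)/B-(p-3)/(1-B)$. Its solution is $\hat B$, and it implies $\kappa^2\hat B\le n$. The expression in braces in the theorem is $2H''(\hat B)$, so
$$
\|v\|^2\ge cn(v/\hat B)^2+cp\{v/(1-\hat B)\}^2.
$$
On a ball of radius a small multiple of $\sqrt p$, both $B/\hat B$ and $(1-B)/(1-\hat B)$ lie in $[1/2,3/2]$. The bounds on $H$ in (a) follow.

Up to a constant, $\log\mathcal A=\{\kappa^2B-x(B)^2\}/2+\log M\{x(B)\}$. Since $a^2,g^2=O(1/n)$ and $\kappa\ge-C$, Section 2.3 gives
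$$
\big|B^j(\log\mathcal A)^{(j)}(B)\big|\le C(1+\kappa^2B/n)\le C(1+B/\hat B),\qquad j=1,2,
$$
on all of $(0,1)$. This completes (a).

With $\rho=B/\hat B$, the same bound gives $\log\{\mathcal A(B)/\mathcal A(\hat B)\}\le C(|\log\rho|+|\rho-1|)$. Every summand of $H$ is convex. Keeping only the excess of the $\log B$ term over its tangent at $\hat B$, we get
$$
H(B)-H(\hat B)\ge cn(\rho-1-\log\rho).
$$
This proves (b) for large $n$. ∎

For the estimators, let $f_1$ be the density of $B'$. When $b>0$, put $\ell=N/2-1$, $\nu=Nq^2/b^2$ and $\beta=b^2(1-2/N)$. For $0<B<1$ and $\theta>0$, define
$$
S(B,\theta)=B\theta(\beta+q^2\theta),\qquad \mathcal J(\theta)=\ell(\theta-1-\log\theta)+\frac\nu2(\theta-1)^2,
$$
$$
H(B,\theta)=\frac{T}{2\{4S(B,\theta)+h\}}-\log f_1(B)+\mathcal J(\theta).
$$

**Theorem 5.2.** *Under the assumptions of Theorem 3.1, let $b>0$. The algebraic system*
$$
B=\frac{n-p-3+\psi}{n-6+\psi},\qquad N(\theta-1)(\beta+q^2\theta)=b^2\psi,\qquad \psi=\frac{4TS(B,\theta)}{\{4S(B,\theta)+h\}^2} \tag{5.1}
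$$
*has exactly one solution $(\hat B,\hat\theta)$ in $(0,1)\times(0,\infty)$. Uniformly in $\delta$ and $b$,*
$$
\mathrm E(\hat\epsilon^0)=\Phi\Big\{-\sqrt{\frac T{4S(\hat B,\hat\theta)+h}}\Big\}\,f_1(\hat B)\,e^{-\mathcal J(\hat\theta)}\sqrt{\frac{2\pi(\ell+\nu\hat\theta)}{\det H''(\hat B,\hat\theta)}}\;e^{O(1/p)} .
$$
*For $b=0$, the same holds with $\theta=1$, $\mathcal J=0$, $H$ regarded as a function of $B$ alone, and the factor $\ell+\nu\hat\theta$ omitted.*

*Proof.* The variable $NY^2/b^2$ is $\chi^2_N(\nu)$. For $\nu>0$ its density at $v$ is
$$
\tfrac12e^{-(v+\nu)/2}(v/\nu)^{\ell/2}I_\ell(\sqrt{\nu v}).
$$
Debye's expansion of the Bessel function (Olver, 1974, Chapter 10) states that, uniformly in $z>0$,
$$
I_\ell(z)=\frac{e^{\sqrt{\ell^2+z^2}}}{\sqrt{2\pi}\,(\ell^2+z^2)^{1/4}}\Big(\frac z{\ell+\sqrt{\ell^2+z^2}}\Big)^{\ell}\{1+O(1/\ell)\}.
$$
Substitute $v=2\ell\theta+\nu\theta^2$, so that $\ell^2+\nu v=(\ell+\nu\theta)^2$ and $Y^2=\theta(\beta+q^2\theta)$. The density of $\theta$ is then, uniformly,
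$$
\sqrt{\frac{\ell+\nu\theta}{2\pi}}\;e^{-\mathcal J(\theta)}\{1+O(1/n)\}.
$$
For $\nu=0$ this follows from Stirling's formula.

By (3.5) and (3.10), it remains to integrate $\mathcal Ae^{-H}$ over $\Omega=\{S(B,\theta)>h/4\}$, where
$$
\mathcal A=\frac{\sqrt{\ell+\nu\theta}}{2\pi}\,M\Big(\sqrt{\frac T{4S+h}}\Big).
$$

The function $\log S$ is concave, so $\Omega$ is convex. The first term of $H$ is $F(\log S)$, with $F(s)=T/\{2(4e^s+h)\}$. For $4e^s>h$ we have
$$
F'\le-F/2,\qquad F''\ge0,\qquad |F^{(j)}|\le CF\quad(j\le4).
$$
Thus all three terms of $H$ are convex on $\Omega$, and their sum is strictly convex.

On $(0,1)\times(0,\infty)$, the function $H$ tends to infinity at the boundary and at infinity, so it has a stationary point. The stationarity equations are (5.1). They force $B>(n-p-3)/(n-6)$ and $\theta>1$, and hence $S\ge c$. Every stationary point therefore lies in $\Omega$, and there is only one.

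Let $\hat F$ be the value of $F(\log S)$ there, and put $[v]^2=(v_1/\hat B)^2+(v_2/\hat\theta)^2$. At this point $-D^2\log S(v,v)\ge[v]^2$, so
$$
\|v\|^2\ge c(n+\hat F)[v]^2+cp\{v_1/(1-\hat B)\}^2 .
$$
On a ball of radius a small multiple of $\sqrt p$, each of $B$, $1-B$ and $\theta$ is within a factor two of its value at the centre. In particular, the ball lies in $\Omega$. There, for $j=3,4$,
$$
|D^jH(v,\dots,v)|\le C(n+\hat F)[v]^j+Cp\,\Big|\frac{v_1}{1-\hat B}\Big|^j\le Cp^{1-j/2}\|v\|^j .
$$
The term of $H$ containing $\nu$ is quadratic and does not contribute.

The function $\log\mathcal A$ has bounded first and second derivatives in $(\log B,\log\theta)$ on all of $\Omega$. This completes (a). It also gives (b), because convexity of the summands implies
$$
H-H(\hat B,\hat\theta)\ge cn\sum_{i=1}^2(\rho_i-1-\log\rho_i),\qquad \rho_1=B/\hat B,\quad\rho_2=\theta/\hat\theta.
$$
Lemma 5.1 yields the formula. For $b=0$ we have $S=q^2B'$, and the same argument applies with the variable $\theta$ deleted. ∎

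When $p$ is proportional to $n$, both theorems have relative error $O(1/n)$.

*5.2. Discussion.* Estimating the covariance matrix changes how the error depends on the distance. Fix $p$ and a large $n$ satisfying (3.1), and let $\delta\to\infty$. With a known covariance matrix, the expected true error decays exponentially in $\delta^2$, by Theorem 3.2. With an estimated one it is of order $\delta^{-(n-p)}$, by (3.11). The expectation is then dominated by rare training samples with small $B$, for which the discriminant direction is nearly orthogonal to the difference of the sample means in standardized coordinates. This slow decay is the reason why the unbiased smoothing parameter (3.14) diverges, whereas $b_{\rm opt}$ tends to zero.

The parameter (3.13) involves the unknown $\delta$. Suppose that (3.12) holds, $n_0=n_1$ and $\delta$ has a positive finite limit. The representation $\hat\delta^2=Nh|V|^2/G$ shows that $(1-p/n)\hat\delta^2-J$ is consistent for $\delta^2$. Substituting it in (3.13), with any convention when it is not positive, gives $\hat b$ with $\hat b/b_*\to1$ in probability. Since $\hat\epsilon_{sr}$ is bounded and $|\partial\hat\epsilon_{sr}/\partial\log b|\le1$, the resulting estimator is still asymptotically unbiased. We make no such claim when $\delta\to\infty$.

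The constants in our bounds have not been computed, and we report no simulations.

## 6 Conclusion

Under (3.1), we have obtained the first moments of the true error of LDA and of three of its estimators when the covariance matrix is estimated. The relative error is $O(1/n)$, uniformly in the Mahalanobis distance and the smoothing parameter. When $p/n$ has a limit in $(0,1)$, the Kolmogorov-type formulas with bounded smoothing, and the equivalence of the plug-in and resubstitution estimators, hold in ratio exactly for $\delta=o(n^{1/4})$.

Our results do not cover nonzero thresholds, the boundary $p/n\to1$, or second moments. The relative accuracy of smoothed resubstitution with a data-driven parameter and a growing distance also remains to be determined.
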